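# When Is a Poisson Inverse Problem Gaussian? A Multiscale Leverage Criterion for Arbitrary Operators at Bounded Contrast

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper bounds the Le Cam distance between a Poisson inverse problem and its variance-stabilized Gaussian counterpart. The forward operator, the detection space and the class of objects are arbitrary, provided that the detected intensities lie within a constant factor of a reference intensity. With $n$ expected photons, the distance is $O((\varepsilon_n+1/n)\log^4 n)$, where $\varepsilon_n$ measures the statistical leverage of the photons across scales. The count per detector may be arbitrarily small. For symmetric classes defined by finitely many ellipsoidal constraints we prove a converse, so that the distance decays polynomially if and only if $\varepsilon_n$ does. For a Hilbert ball of objects, with singular values of order $i^{-\alpha}$, $\alpha>1/2$, and evenly spread singular functions, the distance is $n^{-(2\alpha-1)/(4\alpha+2)}$ up to logarithmic factors. The proof replaces the Haar factorization of the Poisson likelihood by a multiscale argument that needs no partition. Applications are given to deblurring of objects with no smoothness and to idealized emission tomography.

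**Index Terms:** Poisson processes, inverse problems, Le Cam distance, multiscale analysis, leverage

## I. Introduction

Photon-counting instruments in astronomy and nuclear medicine record Poisson data whose mean is a linear image of an unknown object. Most of the theory of linear inverse problems, including its multiscale part [1], is written for additive Gaussian noise. The gap is commonly bridged by a square-root transformation [2], which is regarded as safe when every detector records many photons.

Nowak and Kolaczyk [3] built their multiscale framework for the low-count setting, where that condition fails. It rests on an exact factorization of the Poisson likelihood into binomial splits along a dyadic tree. They point out that wavelets other than the Haar system have no comparable distribution theory. Their work raises a question that precedes the choice of any reconstruction method. For which systems, and at which count levels, does the Poisson problem differ from the Gaussian one at all?

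We study this question in Le Cam's sense, which compares the two problems over all priors and all bounded losses. Our standing assumption is bounded contrast: the detected intensities lie within a constant factor of a reference intensity. There are three main results.

First, the Le Cam distance is at most a *leverage index* $\varepsilon_n$, up to logarithms and an additive $1/n$ (Theorem 1). This holds for every operator and every class. The detection space needs no geometry.

Second, the criterion has a converse (Theorems 2 and 3). For symmetric classes defined by finitely many ellipsoidal constraints, the distance at some equal or higher count level is at least $\min(1,\varepsilon_n^2)$, up to logarithms.

Third, the bounds match for a Hilbert ball of objects with polynomially decaying singular values and evenly spread singular functions (Corollary 1). If $k_n$ components are resolvable from $n$ photons, the distance is $\min(1,k_n/\sqrt n)$ up to logarithms. The relevant comparison is therefore between resolvable components and the square root of the total count.

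The paper proceeds as follows. Section II formulates the problem and reviews earlier work. Section III introduces the multiscale analysis. Sections IV and V give the upper and lower bounds. Section VI treats two applications, and Section VII concludes. Proofs are in the appendices.

## II. Problem Formulation

Let $\mathbf P$ be a non-negative linear operator mapping objects to finite measures on a standard Borel detection space. A finite detection space gives the matrix model of [3]. Fix a reference object $\lambda_0$ and write $\mathbf P\lambda_0=\mu=n\nu$, where $\nu$ is a probability measure and $n\ge8$. An object $\lambda$ has *relative intensity* $f=d(\mathbf P\lambda)/d\mu$. A known background can be added to both measures.

Let $F$ be the class of relative intensities under consideration. We assume that

$$R^{-1}\le f\le R\qquad\text{for all } f\in F. \tag{1}$$

If $R^{-1}\lambda_0\le\lambda\le R\lambda_0$, then (1) holds for every $\mathbf P$.

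Throughout, $\ell=\log n$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu)$, and $\|\cdot\|_\nu$ to $L^2(\nu)$. Other Hilbert norms, including the Euclidean and Frobenius norms, are written $|\cdot|$. Unless stated otherwise, $\lesssim$ hides a constant depending only on $R$.

### A. The Two Experiments

In the Poisson experiment we observe a Poisson process $Y$ with intensity $f\mu$. In the Gaussian experiment we observe

$$Z(g)=\langle 2\sqrt f,g\rangle+\xi(g),\qquad g\in L^2(\mu), \tag{2}$$

where $\xi$ is white noise on $L^2(\mu)$. With finitely many detectors, (2) amounts to observing $2\sqrt{\mathbf P\lambda}$ in standard Gaussian noise. An experiment has *dose* $\gamma$ if $f$ is replaced by $\gamma f$. Independent experiments of the same kind combine by adding their doses.

The Le Cam distance $\Delta_n$ is the supremum of the absolute difference between the Bayes risks of the two experiments. The supremum is over finitely supported priors on $F$, finite action sets, and losses in $[0,1]$. By the randomization criterion [4], [5], each experiment can be transformed into the other by a Markov kernel, not depending on $f$, with total variation error at most $\Delta_n$.

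### B. Earlier Work

Nussbaum [6] proved asymptotic equivalence for densities on an interval that are bounded away from zero and have Hölder smoothness above $1/2$. Brown and Zhang [7] showed that it fails at $1/2$. Carter [8] treated multinomial models.

The closest work is that of Brown, Carter, Low and Zhang [9] and of Ray and Schmidt-Hieber [10]. Both couple the same binomial splits that appear in [3]. The second paper finds the exact rate on an interval for smoothness in $(1/2,1]$, and it allows small intensities. It identifies the reliance on Haar wavelets as the obstacle to higher smoothness and higher dimensions. Reiß [11] treated multivariate regression, where the noise is already Gaussian. Estimation rates for Poisson inverse problems, as in [12], [13], concern particular losses.

The condition $k^2/n\to0$ is familiar from likelihood theory in growing dimension [14]. Lemma 3 below is a Lindeberg interpolation. The device of absorbing a summand into an existing Gaussian appears in work on the Wasserstein central limit theorem [15], [16]; see [17] for recent bounds. Those results approximate a single distribution. Here one approximation must serve a whole family of distributions, most of which are nearly mutually singular.

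## III. Multiscale Analysis Without Partitions

### A. The Leverage Index

Let $E\subset L^2(\nu)$ be a finite-dimensional subspace, with orthogonal projection $\Pi_E$ and orthonormal basis $g_1,\dots,g_k$. Put

$$N_E(x)=\sum_{l=1}^k g_l(x)^2 .$$

Then $N_E(x)/n$ is the leverage of a photon at $x$ in a linear fit from $E$. The expected sum of squared leverages, at the reference intensity, is $\|N_E\|_\nu^2/n$.

Say that $F$ *varies on $E$ with amplitude $\sigma$* if there is a finitely valued random pair $f,f'\in F$ such that

$$\sigma^2\,\Pi_E\ \preceq\ \mathbb E\,(f-f')\otimes(f-f')\qquad\text{on }L^2(\nu). \tag{3}$$

The *leverage index* is

$$\varepsilon_n=\sup\big\{\sigma\|N_E\|_\nu:\ F\text{ varies on }E\text{ with amplitude }\sigma\le n^{-1/2}\big\}. \tag{4}$$

Variation at the noise level $n^{-1/2}$ counts in full, and weaker variation is discounted. We write $\varepsilon=\varepsilon_n$ when $n$ is fixed.

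### B. Scales

Our scales are spectral bands of an estimation error. Call a random function $w$ *$\Lambda$-subgaussian* if

$$\Pr\big(|\langle w,g\rangle|>\Lambda\sqrt y\,\|g\|\big)\le4e^{-y}\qquad\text{for all } g \text{ and all } y\ge1 .$$

Let $w=m(f-f')$, where $(f,f')$ is a finitely valued random pair in $F$ and $m$ is a fixed function with values in $[R^{-1},R]$. Let $Q=\mathbb E\,w\otimes w$ on $L^2(\mu)$. Fix $A\ge1$ and put $t_j=A2^{-j}$ and $J=\lceil5\log_2n\rceil$.

Let $\Pi_j$ be the spectral projection of $Q$ for the interval $(t_j,A]$, so that $\Pi_0=0$. Let $a_j(x)$ be the diagonal of its kernel with respect to $\mu$. Define

$$w_j=(\Pi_j-\Pi_{j-1})w,\qquad \zeta_j=\max(|\Pi_jw|,|\Pi_{j-1}w|).$$

These play the roles of the detail and the approximation at scale $j$. Let $z$ be the component of $w$ belonging to eigenvalues at most $t_J$.

**Lemma 1** *Suppose that $\varepsilon\le1$ and that $w$ is $\Lambda$-subgaussian, with $1\le\Lambda\lesssim n$. Then, for $1\le j\le J$,*

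$$\mathbb E\,w_j(x)^2\le2t_ja_j(x),\qquad t_j\|a_j\|^2\lesssim A\varepsilon^2,\qquad \mathbb E\|z\|^2\lesssim An^{-2}, \tag{5}$$

$$\mathbb E\|w_j\zeta_j\|^2\lesssim \ell\Lambda^2A\,\varepsilon^2 . \tag{6}$$

*If also $\Lambda,A\lesssim1$, then*

$$\mathbb E\|\rho_j\|^2\lesssim\ell\varepsilon^2,\qquad\text{where }\ \rho_j=|w_j|\,(\zeta_j+\sqrt{a_j})\,e^{R\zeta_j}\,\mathbf 1\{a_j\le1/\ell\}. \tag{7}$$

### C. Pilot Estimates

As in [6], half of the data is used to localize the other half.

**Lemma 2** *Suppose that $\ell^4\varepsilon\le1$, and let $f$ be drawn from a finitely supported prior on $F$. In either experiment at dose $1/2$ there are a randomized estimate $f'$ in the support of the prior and an event $\mathcal A$ such that $\Pr(\mathcal A^c)\lesssim\ell^4(\varepsilon+1/n)$ and $(f-f')\mathbf 1_{\mathcal A}$ is $\Lambda$-subgaussian with $\Lambda\lesssim1$.*

The Gaussian case is the harder one, because (2) is nonlinear in $f$.

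## IV. Gaussian Approximation of Poisson Inverse Problems

Two experiments on a finite parameter set are *$e$-close* if, for every prior $\pi$ and every loss in $[0,1]$, their Bayes risks differ by at most $\sum_\theta\pi_\theta e(\theta)$. These errors add along a chain of experiments. Adjoining a common independent observation preserves closeness, as one sees by conditioning on it. On a common sample space, $e(\theta)$ may be taken to be the total variation distance.

The next lemma takes the place of the binomial split. It absorbs photons into a Gaussian observation that is already available.

**Lemma 3** *Let $\omega$ be a finite measure. Let $u_\tau(x)\in\mathbb R^k$, $0\le\tau\le J$, be bounded, and affine in $\tau$ on each $[j-1,j]$, with $u_0=0$ and $u_J=v$. Put $\Sigma=\int vv^Td\omega$, and let $B\succ0$. Suppose that for almost every $\tau$,*

$$u_\tau^TB^{-1}u_\tau\le C_*\ \text{ on }\{\dot u_\tau\ne0\},\qquad \int_{\dot u_\tau\ne0}u_\tau u_\tau^T\,d\omega\preceq C_*B. \tag{8}$$

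*Then observing $N(B\theta,B)$ together with an independent Poisson process of intensity $e^{\theta\cdot v}\omega$ is $e$-close to observing $N((B+\Sigma)\theta,B+\Sigma)$, where*

$$e(\theta)=C\int_0^J\Big(\int(\theta\cdot\dot u_\tau)^2\big[(\theta\cdot u_\tau)^2+u_\tau^TB^{-1}u_\tau\big]e^{2|\theta\cdot u_\tau|}\,d\omega\Big)^{1/2}d\tau \tag{9}$$

*and $C$ depends only on $C_*$.*

The path $u_\tau$ is ours to choose, and we let it add the scales from coarse to fine. The detail at each scale is then weighted in (9) only by the leverage of that scale and coarser ones. This gives the main result.

**Theorem 1** *For every class $F$ satisfying (1),*

$$\Delta_n\le C\,(\varepsilon_n+1/n)\log^4n,$$

*where $C$ depends only on $R$.*

## V. Limits of the Gaussian Approximation

Write $L(n)=(C_0\log n)^{C_0}$, where $C_0$ is a sufficiently large absolute constant.

**Theorem 2** *Suppose that $F\supset1+U$, where $U$ is a symmetric convex set of functions bounded by $1/2$. Let $E\subset L^2(\nu)$ have orthonormal basis $g_1,\dots,g_k$, and put $\eta=\|N_E\|_\nu/\sqrt n$. Assume that*

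$$\|N_E\|_\infty/n\le\eta\le1/L(n),$$

*and that $n^{-1/2}\sum_l\theta_lg_l\in U$ with probability at least $1-1/n$ when $\theta\sim N(0,I_k)$. Then $\Delta_n\ge\eta/L(n)$.*

The reason is that the observed information fluctuates twice as much in the Poisson model as in the Gaussian model. A second-order integration by parts shows that no randomization of the Gaussian data can supply the difference.

**Theorem 3** *Let $T$ be a linear map from a vector space to functions, and let $B_1,\dots,B_K$ be linear maps from the same space to Hilbert spaces. Suppose that*

$$F=\{1+Tu:\ |B_iu|\le1,\ i=1,\dots,K\},$$

*and that these constraints imply $\|Tu\|_\infty\le1/2$. Then*

$$\min(1,\varepsilon_n^2)\le\sup_{m\ge n}L(Km)^2\Delta_m .$$

*In particular, for fixed $\nu$ and $F$, the distance $\Delta_n$ decays polynomially if and only if $\varepsilon_n$ does.*

Sobolev balls have $K=1$. Bounds on the pixel values or Haar coefficients of an $M$-pixel object have $K=O(M)$.

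To evaluate the index, let $T$ be a compact operator from a Hilbert space to $L^2(\nu)$, with nonzero singular values $\sigma_i$ and left singular functions $\varphi_i$.

**Lemma 4** *If $F\subset\{1+Tu:|u|\le1\}$, then for every $k$,*

$$\varepsilon_n\le\frac2{\sqrt n}\Big\|\sum_{i\le k}\varphi_i^2\Big\|_\nu+4\Big\|\sum_{i>k}\sigma_i^2\varphi_i^2\Big\|_\infty^{1/2}.$$

We call the singular functions *evenly spread* if $\|\sum_{i\le k}\varphi_i^2\|_\infty=O(k)$.

**Corollary 1** *Let $F=\{1+Tu:|u|\le1,\ \|Tu\|_\infty\le1/2\}$, with $\sigma_i\asymp i^{-\alpha}$ and evenly spread singular functions. If $\alpha>1/2$, then $\Delta_n$ equals*

$$n^{-(2\alpha-1)/(4\alpha+2)}$$

*up to constants and powers of $\log n$, for large $n$. If $0<\alpha\le1/2$, then $\Delta_n$ is eventually bounded below by a negative power of $\log n$.*

The rate is $k_n/\sqrt n$ with $k_n=n^{1/(2\alpha+1)}$. Direct observation of a Sobolev class of order $s$ on the $d$-dimensional torus is the case $\alpha=s/d$.

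## VI. Applications

In this section constants may depend on the system and the class.

### A. Astronomical Image Deblurring

Let $\mathbf P$ be convolution with a probability measure $p$ on the $d$-dimensional torus. Let the object, normalized by the exposure, be any measurable function with values in $[1/2,3/2]$. No smoothness is assumed.

The singular values are the moduli of the Fourier coefficients of $p$. The singular functions are sines and cosines, bounded by $\sqrt2$. Theorem 1 and Lemma 4 give, for every point spread function,

$$\Delta_n\lesssim\log^4n\ \inf_{k\ge1}\Big\{\frac k{\sqrt n}+\Big(\sum_{i>k}\sigma_i^2\Big)^{1/2}\Big\}.$$

For defocus over a disc in the plane, $\sigma_i\lesssim i^{-3/4}$, and so $\Delta_n\lesssim n^{-1/10}\log^4n$.

For uniform blur over an axis-parallel box, the Fourier coefficient at $q\in\mathbb Z^d$ is $O(\prod_l(1+|q_l|)^{-1})$. Hence $\sigma_i\lesssim i^{-1}\log^{d-1}(i+1)$, and $\Delta_n\lesssim n^{-1/6}\log^{d+3}n$ in every dimension. The blurred images are in general only Lipschitz, so for $d\ge2$ they lack isotropic Hölder smoothness above $d/2$.

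### B. Emission Tomography

Consider the idealized model of Johnstone and Silverman [12], in which the object is averaged over chords of the unit disc. A chord has direction $\phi$ and distance $\cos\vartheta$ from the center, with $0\le\vartheta\le\pi/2$, and $d\nu\propto\sin^2\vartheta\,d\vartheta\,d\phi$.

By [12], the $m+1$ Zernike functions of degree $m$ have singular value $(m+1)^{-1/2}$. The corresponding left singular functions are

$$U_m(\vartheta)e^{il\phi},\qquad U_m(\vartheta)=\frac{\sin(m+1)\vartheta}{\sin\vartheta},\qquad l=-m,-m+2,\dots,m.$$

Take the objects $1+u$ with $\sum_m(m+1)^{2s}|u_m|^2\le r^2$, where $u_m$ is the component of degree $m$. Let $s>3/2$. The squared moduli of the degree-$m$ Zernike functions sum to at most $(m+1)^2$, so we may fix $r$ small enough that $\|u\|_\infty\le1/2$.

**Corollary 2** *For this class, $\Delta_n$ equals $n^{-(2s-3)/(4s+4)}$ up to constants and powers of $\log n$, for large $n$.*

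The singular values alone would suggest the larger exponent $(2s-1)/(4s+6)$. The slower rate is caused by chords that graze the edge of the disc, whose photons have high leverage.

## VII. Conclusions and Extensions

At bounded contrast, a Poisson inverse problem is close to a Gaussian one whenever its leverage index is small, however few photons reach each detector. Gaussian risk bounds for bounded losses then transfer to the Poisson problem.

Several questions remain. The logarithmic factors are not optimized, and in its own setting [10] is sharper. Because of these factors, for $\alpha\le1/2$ we have not shown that $\Delta_n$ stays bounded away from zero. Theorem 3 does not cover $\ell_1$-type classes with useful constants, and (1) excludes intensities that vanish on unknown regions of the detection space. Finally, the proof shows that a Gaussianizing transformation exists but gives no efficient algorithm for it.

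## Appendix A: The Upper Bound

**Proof of Lemma 1:** The first bound in (5) holds because the eigenvalues in band $j$ are at most $2t_j$.

Let $M$ denote multiplication by $m$, and let $E$ be the range of $M^{-1}\Pi_j$. Then

$$R^{-2}\Pi_E\preceq M^{-1}\Pi_jM^{-1}\preceq R^2\Pi_E .$$

Since $2^{-j}\Pi_j\preceq Q$, condition (3) holds with $\sigma^2=R^{-2}2^{-j}/n$. Also $a_j\le R^4N_E/n$. Thus $2^{-j}\|a_j\|^2\lesssim\varepsilon^2$ for every $j\ge1$, which is the second bound.

The rank of $\Pi_j$ is $\int a_j\,d\mu\le\sqrt n\|a_j\|$. Therefore

$$\mathbb E\|z\|^2\lesssim\sum_{j>J}A2^{-j}\varepsilon\sqrt{n2^j}\lesssim An^{-2}.$$

The value $(\Pi_jw)(x)$ is the inner product of $w$ with a fixed function of norm $\sqrt{a_j(x)}$. Hence, for each $x$, we have $\zeta_j\lesssim\Lambda\sqrt{\ell a_j}$ outside an event of probability $n^{-14}$. Since $|w_j|\le2\zeta_j$, the Cauchy–Schwarz inequality on that event gives

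$$\mathbb E\,w_j^2\zeta_j^2\lesssim\ell\Lambda^2t_ja_j^2+\Lambda^4a_j^2n^{-7}\lesssim\ell\Lambda^2t_ja_j^2 .$$

Integration proves (6).

The same argument proves (7). When $a_j\le1/\ell$ and $\Lambda\lesssim1$, the factor $e^{R\zeta_j}$ is bounded outside the exceptional event, and its moments of any fixed order are bounded. □

**Proof of Lemma 2:** We use repeatedly that a posterior draw $f'$ has the same joint law with the data as $f$.

*Poisson data.* Let $f'$ be a posterior draw. Given $g$ and $y\ge1$, split the photons at random into $\lceil8y\rceil$ groups. Each group gives an unbiased estimate of $\langle f,g\rangle$ with variance $\lesssim y\|g\|^2$. By the Chebyshev and Hoeffding inequalities, their median has error $\lesssim\sqrt y\|g\|$ with probability at least $1-e^{-y}$. The same holds with $f'$ in place of $f$. This proves the claim, with $\mathcal A$ the sure event.

*Gaussian data, one round.* Suppose that the prior is supported on

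$$\{f:\ \|(f-f^\circ)^2\|\le X\}$$

for a known $f^\circ\in F$, with $1\le X\lesssim\sqrt n$. Observe data of dose $\gamma$, where $1/\ell\lesssim\gamma\le1$, and let $f'$ be a posterior draw. Put

$$m=(f^\circ)^{-1/4},\qquad w=m(f-f'),\qquad r=2(\sqrt f-\sqrt{f'})/m .$$

Linear functionals of $\sqrt f$ are observed with Gaussian error, so $r$ is $C\gamma^{-1/2}$-subgaussian. Also $|r-w|\lesssim(f-f^\circ)^2+(f'-f^\circ)^2$, so $\|r-w\|\lesssim X$. Consequently,

$$w\text{ is }\Lambda\text{-subgaussian with }\Lambda\lesssim\gamma^{-1/2}+X. \tag{10}$$

Apply Lemma 1 with $A=C_1/\gamma$, for a constant $C_1$ to be chosen. Write $w=p+q+z$, where $q=\Pi_Jw$, $p=\Pi w$, and $\Pi$ is the spectral projection for eigenvalues above $A$. Telescoping gives $q^2\le2\sum_j|w_j|\zeta_j$. By (6),

$$D:=(\mathbb E\|q^2\|^2)^{1/2}\lesssim\ell^{5/2}\varepsilon X .$$

To control $p$, extend $2\sqrt{\cdot}$ from $[R^{-1},R]$ to a function $\psi$ on the line with $\psi'\asymp1$ and $|\psi''|\lesssim1$. Pointwise we have $r=\chi(w)$, where

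$$\chi(y)=\{\psi(f'+y/m)-\psi(f')\}/m .$$

Here $\chi'\asymp1$, $|\chi''|\lesssim1$ and $\chi'(0)=1+O(|f'-f^\circ|)$. Writing $r=\{\chi(p+q)-\chi(q)\}+\chi(q)+O(|z|)$, we obtain

$$pr\ge cp^2+pq-C|p|\,\big(q^2+|q||f'-f^\circ|+|z|\big).$$

Integrate, using $\langle p,q\rangle=0$ and $\langle p,r\rangle\le\|p\|\|\Pi r\|$. This yields

$$\mathbb E\|p\|^2\le C\big(\mathbb E\|\Pi r\|^2+D^2+DX+\mathbb E\|z\|^2\big),$$

with $C$ independent of $C_1$.

Now $\mathbb E\|\Pi r\|^2\lesssim\gamma^{-1}\operatorname{rank}\Pi\le C_1^{-1}\mathbb E\|p\|^2$. For large $C_1$ this term is absorbed into the left side. Since $w$ is bounded, $w^2\lesssim|p+z|+q^2$. It follows that

$$\mathbb E\|(f-f')^2\|^2\lesssim(\ell^{5/2}\varepsilon+\ell n^{-2})X^2 .$$

By Markov's inequality,

$$\Pr\big(\|(f-f')^2\|>X/2\big)\lesssim\ell^{5/2}\varepsilon+\ell n^{-2}. \tag{11}$$

*Gaussian data, iteration.* Let $I=\lceil\log_2(R^2\sqrt n)\rceil$. Start with any $f^\circ$ in the support and $X=2^I$. Run $I$ rounds on independent data of dose $1/(4I)$, each time replacing $(f^\circ,X)$ by $(f',X/2)$.

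A round succeeds if the event in (11) does not occur. Each round uses as its prior the conditional law of $f$ given the history and the success of all earlier rounds. Let $\mathcal A$ be the event that all rounds succeed. Summing (11) bounds $\Pr(\mathcal A^c)$ as required.

A final round, with $X=1$ and dose $1/4$, gives the estimate. By (10), its error is $C$-subgaussian conditionally on $\mathcal A$. □

**Proof of Lemma 3:** For $0\le r\le1$, put $B_r=B+r\Sigma$. Consider the experiment consisting of $X\sim N(B_r\theta,B_r)$ and a Poisson process of intensity $(1-r)e^{\theta\cdot v}\omega$. The two experiments of the lemma are $r=0$ and $r=1$.

Work under $\theta=0$, and let $S$ be the centered sum of $v$ over the photons. The log-likelihood ratios are

$$y_\theta=\theta\cdot(X+S)-\tfrac12\theta^TB_r\theta-(1-r)\int(e^{\theta\cdot v}-1-\theta\cdot v)\,d\omega .$$

The Bayes risk is $G(r)=\mathbb E\,\Phi(y)$, where $\Phi(y)=\min_d\sum_\theta\pi_\theta\,\mathrm{loss}(\theta,d)\,e^{y_\theta}$. Note that $|\partial_\theta\Phi|\le\pi_\theta e^{y_\theta}$.

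We may take $\Phi$ to be smooth. Indeed, convolution with a narrow compactly supported kernel changes $\Phi$ and this bound by factors tending to one. All derivatives then grow at most exponentially, which justifies the differentiations below.

Write $\bar u=(\theta\cdot u)_\theta$. The Gaussian and Poisson generators give

$$\begin{aligned}G'(r)=&-\mathbb E\int\Big\{\Phi(y+\bar v)-\Phi(y)-D\Phi(y)[\bar v]-\tfrac12D^2\Phi(y)[\bar v,\bar v]\Big\}d\omega\\&+\sum_\theta\mathbb E\,\partial_\theta\Phi(y)\int\Big(e^{\theta\cdot v}-1-\theta\cdot v-\tfrac12(\theta\cdot v)^2\Big)d\omega .\end{aligned}$$

Express both integrands as integrals along the path. With $u=u_\tau$ and $h=\theta\cdot u_\tau$, they become

$$\int_0^J\sum_\theta\dot h\,\big\{\partial_\theta\Phi(y+\bar u)-\partial_\theta\Phi(y)-D\partial_\theta\Phi(y)[\bar u]\big\}d\tau\qquad\text{and}\qquad\int_0^J\dot h\,(e^h-1-h)\,d\tau .$$

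Put $l_u(X)=u^TB_r^{-1}X$ and $L_u(X)=\exp\{l_u(X)-\frac12u^TB_r^{-1}u\}$. Under the expectation, shifting $X$ by $u$ amounts to multiplying by $L_u$. Differentiating along $u$ amounts to multiplying by $l_u$. Hence

$$G'(r)=-\sum_\theta\mathbb E\Big[\partial_\theta\Phi(y)\int_0^J\!\!\int\dot h\,\{L_u(X)-l_u(X)-e^h+h\}\,d\omega\,d\tau\Big].$$

Now use $|\partial_\theta\Phi|\le\pi_\theta e^{y_\theta}$. The factor $e^{y_\theta}$ changes the law of $X$ to that of $B_r\theta+X_0$, with $X_0\sim N(0,B_r)$. The expression in braces becomes

$$e^h\{L_u(X_0)-1-l_u(X_0)\}+(e^h-1)\,l_u(X_0). \tag{12}$$

Fix $\tau$, and restrict all integrals to $\{\dot u\ne0\}$. Put $\kappa(x,x')=u(x)^TB_r^{-1}u(x')$. By (8),

$$|\kappa|\le C_*,\qquad\int\kappa(x,x')^2\,d\omega(x')\le C_*\,u(x)^TB^{-1}u(x).$$

The field $L_u(X_0)-1-l_u(X_0)$ is centered, with covariance $e^\kappa-1-\kappa\in[0,C\kappa^2]$. So the first term of (12), integrated against $\dot h\,d\omega$, has second moment at most

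$$C\int\dot h^2e^{2h}\,u^TB^{-1}u\,d\omega .$$

For the second term, the second moment is the squared $B_r^{-1}$-norm of $\int\dot h(e^h-1)u\,d\omega$. By (8), this is at most $C_*\int\dot h^2(e^h-1)^2d\omega$.

Therefore $|G'(r)|\le\sum_\theta\pi_\theta e(\theta)$. Integration over $r$ completes the proof. □

**Proof of Theorem 1:** We may assume that $\ell^4\varepsilon\le1$. Fix a prior and a loss. Split each experiment into two independent halves, and replace the Poisson halves by Gaussian ones, one at a time. In each replacement the untouched half supplies $f'$ and $\mathcal A$ by Lemma 2.

Build the scales of Lemma 1 from $(f-f')\mathbf 1_{\mathcal A}$, with $m=1$ and with $A\lesssim1$ so large that $Q\preceq AI$. Given the pilot data and $f'$, we shall show that the remaining halves are $e$-close for a suitable $e=e(f,f')$. Discarding the posterior mass of $\mathcal A^c$ changes either Bayes risk by at most that mass. The replacement therefore changes the overall risk by at most

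$$\Pr(\mathcal A^c)+\mathbb E[e\,\mathbf 1_{\mathcal A}]. \tag{13}$$

*Linearization.* Fix $f'$ and write $w=f-f'$. Let $p(x)$ be the vector of orthonormal eigenfunctions spanning the range of $\Pi_J$. These are bounded functions. Let $\theta$ be the corresponding coefficient vector of $w$.

Divide the dose $1/2$ into stages

$$s_0=2^{-J-1},\qquad s_i=2^{i-J-2}\quad(1\le i\le J),$$

so that $s_0+\dots+s_{i-1}=s_i$. Put $v_0=0$. For $i\ge1$, obtain $v_i(x)$ from $p(x)$ by keeping the bands $j$ with $a_j(x)\le s_i/\ell$ and setting the other coordinates to zero. Since $a_j$ increases with $j$, the kept bands form an initial segment. Put $h_i=\theta\cdot v_i$ and

$$D^2=\sum_is_i\big(\|w-h_i\|^2+\|\theta\cdot p-h_i\|^2\big).$$

Telescoping over the kept bands gives

$$h_i^2+|e^{h_i/f'}-1-h_i/f'|\lesssim\sum_j\rho_j .$$

Also $w^2\lesssim|w-h_i|+h_i^2$, because $w$ is bounded.

In stage $i$, replace the Poisson intensity $s_if$ by $s_if'e^{h_i/f'}$. On the Gaussian side, subtract the known drift $2\sqrt{s_if'}$ and replace what remains by $\sqrt{s_i/f'}\,h_i$. Total variation is bounded by the $L^2$ distance between root intensities in the first case, and between drifts in the second. These changes therefore cost $\lesssim D+\sum_j\|\rho_j\|$.

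Adjoin to both sides an independent observation $N(\Gamma\theta,\Gamma)$, where

$$\Gamma=\sum_is_i\int(p-v_i)(p-v_i)^Td\mu .$$

It is within total variation $(\theta^T\Gamma\theta)^{1/2}\le D$ of an uninformative observation.

*Absorption.* Stage $0$ is now uninformative. Suppose that the stages before $i$ have been made Gaussian. Together with the adjoined observation, they reduce by sufficiency to $N(B_i\theta,B_i)$, where

$$B_i=\Gamma+\sum_{i'<i}s_{i'}\int\frac{v_{i'}v_{i'}^T}{f'}\,d\mu\ \succeq\ \frac{s_i}{2R}\,I .$$

The inequality follows from $pp^T\preceq2(p-v)(p-v)^T+2vv^T$.

Apply Lemma 3 with $B=B_i$, $\omega=s_if'\mu$ and $v=v_i/f'$. Let the path switch on band $j$ linearly during $[j-1,j]$. Where $\dot u_\tau\ne0$, all bands up to $j$ are kept. There $u_\tau$ equals $p/f'$ multiplied by a diagonal contraction that does not depend on $x$, and

$$u_\tau^TB_i^{-1}u_\tau\lesssim a_j/s_i\le1,\qquad |\theta\cdot u_\tau|\le R\zeta_j .$$

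Thus (8) holds with $C_*\lesssim1$, and (9) is $\lesssim\sum_j\|\rho_j\|$. After $J$ stages we have

$$e\lesssim D+J\sum_{j\le J}\|\rho_j\| .$$

*Averaging.* For each $x$, the variables $w_j(x)\mathbf 1_{\mathcal A}$ are orthogonal. By (5),

$$\mathbb E[D^2\mathbf 1_{\mathcal A}]\lesssim s_0n+n^{-2}+\sum_j\int t_ja_j\sum_{i\ge1}s_i\mathbf 1\{s_i<\ell a_j\}\,d\mu\lesssim n^{-2}+\ell^2\varepsilon^2 .$$

With (7), this gives $\mathbb E[e\mathbf 1_{\mathcal A}]\lesssim n^{-1}+\ell^{5/2}\varepsilon$. The theorem follows from (13) and Lemma 2. □

## Appendix B: The Lower Bounds

We use three standard tools.

(T1) Let $\Phi$ be a Euclidean-valued polynomial in bounded linear statistics of a Poisson process with finite intensity $\omega$. Let $D_x\Phi$ be its increment when a point is added at $x$. For $p\ge2$,

$$\|\Phi-\mathbb E\Phi\|_{L^p}\le Cp\Big\{\Big\|\Big(\int|D_x\Phi|^2d\omega\Big)^{1/2}\Big\|_{L^p}+\Big(\int\mathbb E|D_x\Phi|^pd\omega\Big)^{1/p}\Big\}.$$

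To see this, give the points uniform arrival times. Then $\Phi-\mathbb E\Phi$ is the compensated stochastic integral of the conditional expectation of $D_x\Phi$ given the past [18]. Apply the Rosenthal–Burkholder inequality [19], followed by the Minkowski and Jensen inequalities.

(T2) For independent symmetric random matrices, $\mathbb E\operatorname{tr}e^{\sum X_i}\le\operatorname{tr}\exp\sum\log\mathbb Ee^{X_i}$. For fixed symmetric $k\times k$ matrices $M_i$ and independent standard Gaussians $\theta_i$,

$$\Pr\Big(\big\|\textstyle\sum\theta_iM_i\big\|_{\rm op}>y\Big)\le2k\exp\Big(-y^2\big/2\big\|\textstyle\sum M_i^2\big\|_{\rm op}\Big).$$

Both statements are in [20].

(T3) There is an absolute $c_0>0$ with the following property. If a polynomial $\Psi$ of degree at most five in a Gaussian vector satisfies $\Pr(|\Psi|>y)\le c_0$, then $\|\Psi\|_{L^p}\le Cp^{5/2}y$ for all $p\ge2$. This follows from hypercontractivity [21] and the Paley–Zygmund inequality.

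**Proof of Theorem 2:** All constants in this proof are absolute. Write $X\prec y$ if $\|X\|_{L^p}\le(Cp)^Cy$ for all $p\ge\ell$. Write $\tilde O(y)$ for a quantity bounded by $(C\ell)^Cy$. Since $k/\sqrt n\le\eta\le1$, we have $k\le\sqrt n$ and $1/n\le\eta^2$.

*Step 1: a reduction.* Put $v=n^{-1/2}(g_1,\dots,g_k)$, $a=|v|^2$ and $V=\int a\,vv^Td\mu$. Then $\operatorname{tr}V=\|a\|^2=\eta^2$.

Group the eigenvalues of $V$ dyadically, placing all those at most $\eta^2/k$ in one group. There are $O(\ell)$ groups, and a group of size $k'$ has eigenvalues at most $2\eta^2/k'$. The function $a$ is the sum of the corresponding functions for the groups, so one of these has norm at least $c\eta/\ell$.

Restrict to the span of that group. The probability hypothesis persists by Anderson's inequality [22]. After relabeling,

$$\int vv^Td\mu=I_k,\qquad a\le\eta,\qquad c\eta/\ell\le\eta_0:=\|a\|\le\eta,\qquad V\preceq\frac{2\eta^2}kI .$$

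*Step 2: a test statistic.* For $\theta\in\mathbb R^k$ and a finite point configuration $Y$, put $h=\theta\cdot v$ and $\tilde Y=Y-(1+h)\mu$. Define

$$W=\tilde Y(vv^T),\qquad s=-\theta+\tilde Y\big((1-h)v\big),\qquad H=\int h\,vv^Td\mu,\qquad b=\int av\,d\mu .$$

Let $A=\beta I+W$, where $\beta=C_2\eta\sqrt{\ell/k}$ and $C_2$ is a large constant. Differentiating in $\theta$ with $Y$ fixed gives

$$\nabla s=-2I-W+H,\qquad\operatorname{div}A=-b .$$

Our statistic is the following polynomial of degree at most five in $\theta$:

$$\Psi=S-\tfrac34|W|^2-\beta\operatorname{tr}W,\qquad\text{where }\ S=s^TAs+\operatorname{tr}(A\nabla s)-2\,b\cdot s .$$

Write $H=\sum\theta_iM_i$. Bessel's inequality gives $|b|\le\eta$ and $\sum M_i^2\preceq V$. Hence $|H|\prec\eta$ for standard Gaussian $\theta$. By (T2), $\|H\|_{\rm op}\le\beta/4$ except with probability $n^{-C_1}$, where $C_1$ can be made as large as desired through the choice of $C_2$.

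*Step 3: true Poisson data.* Under the law $\mathbb Q$, let $\theta$ be standard Gaussian conditioned on $h\in U$, and let $Y$ be Poisson with intensity $(1+h)\mu\le2\mu$. The formulas for the second and third Poisson cumulants give

$$\begin{aligned}\mathbb E[|s|^2\mid\theta]&=|\theta|^2+\textstyle\int a(1-h)^2(1+h)\,d\mu,\\ \mathbb E[Ws\mid\theta]&=\textstyle\int a(1-h^2)v\,d\mu,\\ \mathbb E[s^TWs\mid\theta]&=\textstyle-2\int ah(1-h^2)\,d\mu+\int a^2(1-h)^2(1+h)\,d\mu,\\ \mathbb E[|W|^2\mid\theta]&=\textstyle\int a^2(1+h)\,d\mu .\end{aligned} \tag{14}$$

Since $\int ah\,d\mu=b\cdot\theta=\operatorname{tr}H$, it follows that

$$\mathbb E[S\mid\theta]=\beta\Big(|\theta|^2-k+\int a(h^3-h^2)\,d\mu\Big)+2\int ah^3d\mu+\int a^2(1+h)(h^2-2h)\,d\mu .$$

Now $h(x)\prec\sqrt{a(x)}$ and $a\le\eta$. The conditioning removes probability at most $1/n$, so $\mathbb E_{\mathbb Q}(|\theta|^2-k)=\tilde O(\sqrt k/n)$. Therefore

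$$\mathbb E_{\mathbb Q}\Psi=-\tfrac34\eta_0^2+\tilde O(\eta^{5/2}). \tag{15}$$

Next we bound the fluctuations. Apply (T1) conditionally on $\theta$, and then integrate over $\theta$. For $p\ge\ell$ we have $(2n)^{1/p}\le C$, so the last term of (T1) contributes at most $C\sup_x\|D_x\Phi\|_{L^p}$.

With $g=(1-h)v$, the increments are $Ds=g$ and $DW=vv^T$. Thus $y\cdot s\prec|y|$ for each fixed vector $y$, and

$$v(x)\cdot s\prec\sqrt{a(x)},\qquad|s|\prec\sqrt k,\qquad|W|\prec\eta,\qquad\operatorname{tr}W\prec\eta .$$

The remaining increments are

$$\begin{aligned}D|s|^2&=2g\cdot s+|g|^2,\\ D(Ws)&=Wg+v\,(v\cdot s+v\cdot g),\\ D(s^TWs)&=2g^TWs+g^TWg+(v\cdot s+v\cdot g)^2 .\end{aligned}$$

Use $\int gg^Td\mu\preceq4I$, $\|a\|\le\eta$, $a\le\eta$ and the means (14). We obtain, in turn, $|s|^2-2k\prec\sqrt k$, then $Ws\prec\eta$, and then $s^TWs\prec\eta$. Since $\beta\sqrt k=\tilde O(\eta)$, we conclude that

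$$\Psi\prec\eta\qquad\text{under }\mathbb Q. \tag{16}$$

Finally, apply (T2) to many independent pieces of $Y$ and pass to the limit. For $y>0$ this gives

$$\mathbb E[\operatorname{tr}e^{-yW}\mid\theta]\le\operatorname{tr}\exp\int\big(e^{-yvv^T}-I+yvv^T\big)(1+h)\,d\mu\le k\,e^{y^2\|V\|_{\rm op}} .$$

Hence, with $\mathbb Q$-probability $1-O(1/n)$,

$$Y(vv^T)-I=W+H\succeq-\tfrac12\beta I\quad\text{and}\quad Y\text{ has at most }2n^2\text{ points}. \tag{17}$$

This event depends on $Y$ alone.

*Step 4: simulated Poisson data.* Under the law $\mathbb P$, let $\theta$ be standard Gaussian, and let $Z$ have drift $2+h-h^2/4$ and noise $\xi$. Generate $Y$ from $Z$ by the kernel of the randomization criterion.

For $h\in U$ this drift differs from $2\sqrt{1+h}$ by $O(|h|^3)$, and $\mathbb E\|h^3\|^2\le15\eta^3$. So the law of $(\theta,Y)$ under $\mathbb P$ is within total variation

$$\delta=\Delta_n+C\eta^{3/2}$$

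of $\mathbb Q$.

Given $(Z,Y)$, the law of $\theta$ is its posterior given $Z$. This law has Gaussian tails and a polynomial score $s_*$, with

$$s_*=-\theta+\xi\big((1-h/2)v\big),\qquad\nabla s_*=-2I+H-\tfrac12\Xi,\qquad\Xi=\xi(vv^T)+\tfrac12\int h^2vv^Td\mu .$$

Put $d=s-s_*$, so that $\nabla d=-W+\frac12\Xi$. For a polynomial vector field $\Phi$, integration by parts gives $\mathbb E[s_*\cdot\Phi+\operatorname{div}\Phi\mid Z,Y]=0$. Applying this to $As_*$, $Ad$ and $b$ yields

$$\mathbb E[S\mid Z,Y]=\mathbb E[\,d^TAd-\operatorname{tr}(A\nabla d)\mid Z,Y\,].$$

Since $\frac12\operatorname{tr}(W\Xi)\le\frac14|W|^2+\frac14|\Xi|^2$, we obtain

$$\mathbb E[\Psi+\Upsilon\mid Z,Y]\ge\mathbb E[d^TAd\mid Z,Y],\qquad\Upsilon=\tfrac14|\Xi|^2+\tfrac12\beta\operatorname{tr}\Xi . \tag{18}$$

Here $\mathbb E|\xi(vv^T)|^2=\eta_0^2$, and $|\int h^2vv^Td\mu|\le\int ah^2d\mu\prec\eta^2$. Hence $\Upsilon\prec\eta^2$ and $\mathbb E\Upsilon=\frac14\eta_0^2+\tilde O(\eta^3)$.

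*Step 5: truncation.* Closeness in total variation does not control the mean of an unbounded statistic, so one more step is needed.

Call an event *negligible* if its probability is $O(n^{-C_1})$. On the event (17), both $\Psi$ and $d^TAd$ have $L^2(\mathbb P)$ norm bounded by a fixed power of $n$. Fix $C_1$ so large that negligible events contribute $O(n^{-2})$ to their means. The constant $C_2$ is chosen after $C_1$, and $C_0$ is chosen last.

Define $\mathbb P_0$ in the same way as $\mathbb P$, but with drift $2+h$. Under $\mathbb P_0$, the vector $\theta$ is Gaussian given $(Z,Y)$. Because $\|h^2\|\prec\eta\le1/L(n)$, the likelihood ratio of the two laws lies in $[1/2,2]$ outside an event that is negligible under both.

By (16), there is $y_0=\tilde O(\eta)$ with $\mathbb Q(|\Psi|>y_0)\le1/n$. Let $\mathcal B$ be the event that (17) holds and that $\mathbb P_0(|\Psi|>y_0\mid Z,Y)\le c_0$. This event depends only on $(Z,Y)$. We have $\mathbb P_0(|\Psi|>y_0)=O(\delta)$, so Markov's inequality gives $\mathbb P(\mathcal B^c)=O(\delta)$.

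By (T3), there is $y_1=\tilde O(\eta)$, with $y_1\ge y_0$, such that $\mathcal B\cap\{|\Psi|>y_1\}$ is negligible under $\mathbb P_0$. It is then negligible under $\mathbb P$. Clipping $\Psi$ at $\pm y_1$ and using (15) and (16), we get

$$\mathbb E_{\mathbb P}[\Psi\mathbf 1_{\mathcal B}]=\mathbb E_{\mathbb Q}\Psi+\tilde O(\eta\delta)=-\tfrac34\eta_0^2+\tilde O(\eta\delta).$$

On $\mathcal B$, we have $A\succeq0$ unless $\|H\|_{\rm op}>\beta/4$, which is a negligible event. Integrating (18) over $\mathcal B$ therefore gives

$$\mathbb E_{\mathbb P}[\Psi\mathbf 1_{\mathcal B}]\ge-\tfrac14\eta_0^2-\tilde O(\eta\delta).$$

Together these show that $\eta_0^2=\tilde O(\eta\delta)$, and hence $\eta=\tilde O(\Delta_n+\eta^{3/2})$. For large $C_0$, the assumption $\eta\le1/L(n)$ lets us absorb the last term, and $\Delta_n\ge\eta/L(n)$ follows. □

**Proof of Theorem 3:** Let $(\sigma,E)$ be admissible in (4), and put $\varepsilon_*=\sigma\|N_E\|_\nu>0$. By continuity there is $r\ge1$ such that, with $m=r/\sigma^2\ge n$,

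$$r=\max(\varepsilon_*^2,\varepsilon_*^{-2})\,L(Km)^2 .$$

Write the pair in (3) as $1+Tu$ and $1+Tu'$. Let $u_0$ be a centered Gaussian vector with the same second moments as $u-u'$. Then $\mathbb E|B_iu_0|^2\le4$. Gaussian concentration and a union bound show that $Tu_0/\sqrt r$ lies in $U=F-1$ with probability at least $1-1/m$.

By (3), the covariance of $Tu_0/\sqrt r$ dominates $\Pi_E/m$. Anderson's inequality then gives the probability hypothesis of Theorem 2 at count level $m$.

Condition (3) also gives $\sigma^2N_E\le\mathbb E(f-f')^2\le1$. Hence

$$\frac{\|N_E\|_\infty}m\le\frac1r\le\eta=\frac{\varepsilon_*}{\sqrt r}=\frac{\min(1,\varepsilon_*^2)}{L(Km)}\le\frac1{L(m)} .$$

Theorem 2 yields $L(Km)^2\Delta_m\ge\min(1,\varepsilon_*^2)$. Taking the supremum over $(\sigma,E)$ proves the inequality. The final assertion follows from it and Theorem 1. □

## Appendix C: Evaluation of the Bounds

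**Proof of Lemma 4:** Let $(\sigma,E)$ be admissible, and let $g_l$ be an orthonormal basis of $E$. Inner products in this proof are in $L^2(\nu)$. By (3), $E$ lies in the closed span of the $\varphi_i$, and

$$\sum_{l,i}\langle g_l,\varphi_i\rangle^2/\sigma_i^2\le4/\sigma^2 .$$

Split $g_l=g_l'+g_l''$ into its components with $i\le k$ and $i>k$. Bessel's inequality gives $\sum_l(g_l')^2\le\sum_{i\le k}\varphi_i^2$.

For bounded $y$, the Cauchy–Schwarz and Bessel inequalities give

$$\int y\sum_l(g_l'')^2d\nu=\sum_{l,\,i>k}\langle g_l,\varphi_i\rangle\langle g_l'',y\varphi_i\rangle\le\frac2\sigma\Big(\sum_{i>k}\sigma_i^2\|y\varphi_i\|_\nu^2\Big)^{1/2}.$$

By duality, $\sigma\|\sum_l(g_l'')^2\|_\nu\le2\|\sum_{i>k}\sigma_i^2\varphi_i^2\|_\infty^{1/2}$. The lemma follows from $N_E\le2\sum_l(g_l')^2+2\sum_l(g_l'')^2$. □

**Proof of Corollary 1:** Let $\alpha>1/2$. Summation over dyadic blocks gives $\sum_{i>k}\sigma_i^2\varphi_i^2=O(k^{1-2\alpha})$. Lemma 4 with $k\asymp n^{1/(2\alpha+1)}$, followed by Theorem 1, gives the upper bound.

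For the lower bounds, let $E$ be spanned by the first

$$k=\big\lfloor c\min\{n^{1/(2\alpha+1)},\ \sqrt n/L(n)\}\big\rfloor$$

singular functions. Then $\eta\asymp k/\sqrt n$ and $\|N_E\|_\infty/n=O(k/n)$.

For large $n$, we have $|\theta|^2\le2k$ with probability at least $1-1/n$. In that case $n^{-1/2}\sum_i\theta_i\varphi_i=Tu$, with $|u|^2\le2k/(n\sigma_k^2)$ and $\|Tu\|_\infty=O(k/\sqrt n)$. For small $c$, Theorem 2 applies and gives both lower bounds. □

**Proof of Corollary 2:** The squares of the real singular functions of degree $m$ sum to $(m+1)U_m^2$, and $|U_m|\le\min(m+1,1/\sin\vartheta)$. With the class weights included, the singular values are $r(m+1)^{-s-1/2}$.

Cut at degree $M$ in Lemma 4. The first sum has $L^2(\nu)$ norm $O(M^{5/2})$, and the second is uniformly $O(M^{3-2s})$. The choice $M=\lfloor cn^{1/(2s+2)}\rfloor$ and Theorem 1 give the upper bound.

For the lower bound, let $E$ be spanned by the $2M$ orthonormal functions $\sqrt2\,G_l\cos l\phi$ and $\sqrt2\,G_l\sin l\phi$, $1\le l\le M$, where

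$$G_l=M^{-1/2}\sum_{\substack{M<m\le3M\\ m\equiv l\ (\mathrm{mod}\ 2)}}U_m .$$

Then $N_E=O(M^4)$ everywhere. On the set $\{\vartheta\le1/(4M)\}$, whose measure is of order $M^{-3}$, each of these $U_m$ is at least $M/2$, and so $N_E\ge M^4/2$. Since also $\int N_E\,d\nu=2M$, we have $\eta\asymp M^{5/2}/\sqrt n$. Because $s>3/2$, the inequalities $\|N_E\|_\infty/n\le\eta\le1/L(n)$ hold for large $n$.

With probability at least $1-1/n$, the Gaussian function in Theorem 2 comes from an object whose squared weighted norm is $O(M\cdot M^{2s+1}/n)$. This is at most $r^2$ when $c$ is small. Theorem 2 completes the proof. □
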